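\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ltwo}{\mathbf{L}_{2}}
\newcommand{\Ltwoe}{\mathbf{L}_{2e}}
\newcommand{\Hinf}{\mathbf{H}_\infty}
\newcommand{\RH}{\mathbf{RH}_\infty}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}

\title{Converse passivity and small-gain theorems for single-input single-output linear networks under arbitrary causal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a converse passivity theorem that holds for all deterministic causal controllers, including adaptive ones. Consider a ladder, controlled at one end, of $m$ unknown stable linear time-invariant components with unrestricted order, gain at most one and shortage of passivity at most $\epsilon$. No such ladder has a hidden unstable mode. A unit resistor stabilizes all of them if $\epsilon\le\frac14\varphi^{-2m}$, where $\varphi$ is the golden ratio. If $m\ge15$ and $\epsilon\ge4\cdot10^5\varphi^{-2m}$, then no controller achieves $\Ltwo$ stability with all of them. Likewise, no controller with one actuator and one sensor stabilizes all loops of two unknown stable components whose gain bounds violate the small-gain condition by a factor $10^4$. Finally, for strictly proper single-input single-output networks of $k$ independent norm-bounded components without hidden unstable modes, we determine the robustness margin attainable by causal control up to a factor depending only on $k$.
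\end{abstract}

\section{Introduction}

The \emph{passivity} and \emph{small-gain} theorems guarantee stability of an interconnection about whose parts little is known. Their converses say that the hypotheses cannot be relaxed. Such converses were obtained by Colgate and Hogan \cite{CH}, Shamma \cite{Sh}, Khong and van der Schaft \cite{KS}, and Khong and Kao \cite{KK}, among others. In \cite{KS} they are read as a design principle: a system facing an unknown passive environment has to be made passive by its controller. That paper closes by asking about environments with a limited amount of activity, and about networks.

This paper takes up both questions from the side of design. The converses above concern a given system that is linear or has fading memory. An adaptive controller need not fall in either class. If the unknown components are linear and time-invariant (LTI), it may try to learn them and then compensate for their activity. We ask whether this can replace the passivity or small-gain assumption.

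Earlier work leaves room for a positive answer. Nonlinear controllers are known to be no better than linear ones for several uncertainty classes \cite{KGP,PT,SP}, and feedback has sharp limits under nonlinear uncertainty \cite{XG}. To our knowledge, however, these obstructions need perturbations that are time-varying or nonlinear, or that destroy stabilizability. For stabilizable LTI plants of finite order there are universal switching controllers \cite{Ma,FB}. Gain bounds are available for finite or compact model sets \cite{BF,Ra,KR}. The cost of learning can grow exponentially with the order \cite{CHz}, but this does not exclude stability with each plant.

We show that learning does fail, in networks with one actuator and one sensor whose components are stable LTI systems of unrestricted, possibly infinite, order. Every network in our families is free of hidden unstable modes, and no gain bound is asked of the controller. Section~3 treats ladders. There, no causal controller tolerates more than a constant multiple of the shortage of passivity that a plain resistor tolerates. Section~4 gives two small-gain versions. The first concerns a loop of two unknown systems. The second concerns any strictly proper network of $k$ independent components without hidden unstable modes. It gives a convex test on the imaginary axis which is sufficient for a common controller to exist, and necessary up to a factor depending only on $k$. Section~5 concludes.

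The necessity proofs alternate changes of the network that the controller sees too late with changes that it does not see at all. Long delays act as independent random phases, a device borrowed from martingale transference \cite{Bo}. The sufficiency proof uses a positivity condition in the spirit of \cite{RM}, the lurking isometry method \cite{AM}, and switching in a fixed order as in \cite{FB}.

\section{Preliminaries}

Signals are real functions on $[0,\infty)$. We write $P_T$ for truncation at time $T$, $\|v\|_T:=\|P_Tv\|_2$, and $\Ltwoe$ for the signals with $\|v\|_T<\infty$ for all $T$. The Fourier transform of $v$ is $\hat v$, and frequency integrals use the measure $d\omega/2\pi$.

Let $\Hinf$ consist of the bounded holomorphic functions on $\re s>0$ that are real on the real axis. They act as causal LTI maps on $\Ltwoe$. The rational ones form $\RH$, and those continuous on the closed half-plane including $\infty$ form $\cA$. A \emph{component} is an element $\Delta\in\Hinf$. It has \emph{shortage of passivity} at most $\epsilon$ if $\re\Delta(s)\ge-\epsilon$ for $\re s>0$. Two components \emph{agree up to $T$} if their difference lies in $e^{-Ts}\Hinf$. Two signals agree up to $T$ if they coincide on $[0,T]$.

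A \emph{network} with $k$ components is a vector $F(s,\delta)=(D(s,\delta),N(s,\delta))^T$ of polynomials in $\delta\in\C^k$, affine in each $\delta_i$, with coefficients in $\cA$. For $\Delta=(\Delta_1,\dots,\Delta_k)$ put $F_\Delta(s):=F(s,\Delta(s))$. The input $u$ and output $y$ of the network are given by
\[
(u,y)^T=F_\Delta\xi,\qquad \xi\in\Ltwoe .
\]
By Cramer's rule, a transfer function $N/D$ of this form arises whenever $k$ components are connected through a known finite-dimensional LTI system. We call $F_\Delta$ \emph{coprime} if $\inf_{\re s>0}|F_\Delta(s)|>0$. This is the usual stabilizability condition, expressing the absence of hidden unstable modes. By the corona theorem $F_\Delta$ then has a left inverse over $\Hinf$, so $(u,y)\in\Ltwo$ if and only if $\xi\in\Ltwo$.

A \emph{controller} is any causal map $K:\Ltwoe\to\Ltwoe$ with $K(0)=0$. It is connected by $u=e_1-K(y+e_2)$. With $e:=(e_1,-e_2)^T$ the closed loop reads
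\begin{equation}\label{loop}
o=F_\Delta\xi-e,\qquad o_1=-K(o_2),
\end{equation}
where $o$ is the pair of signals known to the controller.

\begin{defn}
The loop is \emph{well-posed} if \eqref{loop} has a unique solution $\xi$ for each $e\in\Ltwoe$, depending causally on $e$. If moreover $e\in\Ltwo$ implies $(u,y)\in\Ltwo$, then $K$ \emph{stabilizes} $F_\Delta$. A well-posed loop has \emph{gain} at most $\gamma$ if $\|(u,y)\|_T\le\gamma\|e\|_T$ for all $e$ and $T$.
\end{defn}

A \emph{region} is a nonempty bounded open convex subset of $\C$ that is symmetric about the real axis. We use two elementary facts.

\begin{itemize}
\item[(P1)] If $(\Delta,e)$ and $(\Delta',e')$ agree up to $T$ and both loops are well-posed, then the solutions agree up to $T$. Indeed, the solution $\xi$ for $(\Delta,e)$ solves the loop for $\Delta'$ with input $e+(F_{\Delta'}-F_\Delta)\xi$, and this input agrees with $e'$ up to $T$.

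\item[(P2)] Given a region, points $x\in\R$ and $z$ in it, and $\omega_0>0$, some $\Delta\in\cA$ has all its values in the region, with $\Delta(\infty)=x$ and $\Delta(j\omega_0)=z$. Take the real Riemann map $\psi$ of the unit disc onto the region with $\psi(0)=x$. Compose it with $|\psi^{-1}(z)|\,s/(s^2+s+\omega_0^2)$ times an all-pass function of suitable phase.
\end{itemize}

\section{Passivity as a necessary condition for stabilizing a ladder}

All our converse results come from one obstruction, which we establish first. Its model is the feedback loop of two gains $a$ and $b$, whose input and output are proportional to $(1+ab,a)$. Let
\[
\B:=\{(a,b)\in\C^2 : |a|\le66,\ |b|\le140\}.
\]
Let $f:\C^2\to\C^2$ be affine in each variable. For an invertible complex matrix $G$ write $Gf(\delta)=\delta_1A(\delta_2)+B(\delta_2)$, and suppose that $A_1/A_2$ is not constant. Define $\Psi(a,b)=(\delta_1,\delta_2)$ and $\kappa(b)$ by
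\begin{equation}\label{chart}
\frac{A_1(\delta_2)}{A_2(\delta_2)}=b,\qquad
\kappa=B_1(\delta_2)-bB_2(\delta_2),\qquad
\delta_1=\frac{a\kappa-B_2(\delta_2)}{A_2(\delta_2)} .
\end{equation}
Substitution gives
\begin{equation}\label{model}
Gf(\Psi(a,b))=\kappa(b)\,(1+ab,\ a)^T .
\end{equation}

\begin{defn}
Let $U$ be a product of two regions. The map $f$ \emph{contains a loop over $U$} if $\Psi(\B)\subset U$ for some $G$.
\end{defn}

Since $\B$ is compact, this property persists under small changes of $f$, with the same $G$.

\begin{prop}\label{core}
Let $F$ be a network with two components, $U$ a product of two regions, and $x\in U\cap\R^2$. Let $\cD$ be the set of $\Delta\in\Hinf^2$ with values in $\overline U$ and $\Delta(s)\to x$ as $s\to\infty$. Suppose that $F_\Delta$ is coprime for all $\Delta\in\cD$, and that $F(j\omega_0,\cdot)$ contains a loop over $U$ for some $\omega_0>0$. Then no controller stabilizes $F_\Delta$ for all $\Delta\in\cD$.
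\end{prop}

The proof uses the following way of modifying a component at late times.

\begin{lemma}\label{delay}
Let $f(\omega,\lambda)$ be a continuous vector function of $\omega\ge0$ and $|\lambda|\le1$. Assume that it is holomorphic in $\lambda$, vanishes at $\lambda=0$, and vanishes for $\omega$ outside a compact subset of $(0,\infty)$. Then there are $L_n\to\infty$ and vectors $g_n$ over $\cA$ such that $(s+1)e^{ns}g_n$ has entries in $\Hinf$ and
\[
\sup_{\omega\ge0}\,(1+\omega)\,\big|g_n(j\omega)-f(\omega,e^{-j\omega L_n})\big|\to0 .
\]
\end{lemma}

\begin{proof}
Taking Fej\'er means in $\lambda$ and smoothing in $\omega$, we approximate $f$ uniformly by finite sums $\sum_{l\ge1}f_l(\omega)\lambda^l$. The $f_l$ are smooth and supported in a fixed compact subset of $(0,\infty)$. Extended by $f_l(-\omega)=\overline{f_l(\omega)}$, each is the Fourier transform of a real Schwartz function. Cut this function off smoothly and far enough out. Its two-sided Laplace transform $\psi_l$ then approximates $f_l$ in the weighted norm. Put $g_n=\sum_le^{-lL_ns}\psi_l(s)$, with $L_n\ge n$ so large that the impulse response is supported in $[n,\infty)$.
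\end{proof}

\begin{proof}[Proof of Proposition \ref{core}]
Suppose that $K$ stabilizes all these networks. Choose a bounded open interval $J\ni\omega_0$, with $\overline J\subset(0,\infty)$, such that $F(j\omega,\cdot)$ contains a loop with the same $G$ for all $\omega\in\overline J$. Let $\Psi_\omega$ and $\kappa_\omega$ be given by \eqref{chart}. By (P2) and coprimeness, $F(j\omega,\cdot)$ has no zero in $U$, so $\kappa_\omega$ has no zero for $|b|\le140$. Hence $(\omega,a,b)\mapsto(\omega,\Psi_\omega(a,b))$ is a homeomorphism of $J\times\operatorname{int}\B$ onto an open set. By (P2), fix $\Delta^0\in\cA^2$ with values in $U$, $\Delta^0(\infty)=x$ and $\Delta^0(j\omega_0)=\Psi_{\omega_0}(0,0)$.

Call $(\Delta,e)$ a \emph{trial} if $\|e\|_2<1$, if $\Delta\in\cA^2$ has all its values in $U$, if $(s+1)(\Delta-\Delta^0)\in\Hinf^2$, and if
\[
\sup_{\omega\ge0,\ \omega\notin J}(1+\omega)\,|\Delta(j\omega)-\Delta^0(j\omega)|<1 .
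\]
By convexity it suffices to check the values of $\Delta$ on the extended imaginary axis. A trial has a closed-loop solution $\xi\in\Ltwo$. Among the $\omega\in J$ for which $\Delta(j\omega)=\Psi_\omega(a,b)$ with $(a,b)\in\B$, define the open sets
\[
E:=\{\omega:|a|<\tfrac15,\ |b|<70\},\qquad
E':=\{\omega:\tfrac45<|a|<\tfrac65,\ |b|<70\},
\]
and put
\[
I:=\int_E|\kappa_\omega(b)\hat\xi|^2,\qquad I':=\int_{E'}|\kappa_\omega(b)\hat\xi|^2 .
\]
The trial is \emph{live} if $\xi\ne0$ and $E\cup E'\neq\emptyset$. This is equivalent to $I+I'>0$, since the transform of a nonzero signal in $\Ltwo$ is nonzero almost everywhere. Live trials exist: take $\Delta^0$, a small $\xi\ne0$ and $e=F_{\Delta^0}\xi$, so that $o=0$.

\medskip\noindent
\emph{Claim. Given a live trial and $T>0$, the live trials that agree with it up to $T$ have unbounded $\|\xi\|_2$.}

\medskip
Assume otherwise. Then the suprema $S$ of $I$ and $S'$ of $I'$ over these trials are finite, and $S+S'>0$. We obtain a contradiction by proving $S'\ge S$ and $S\ge3S'$.

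\smallskip\noindent
\emph{A change seen too late.} Take one of these trials with $I>0$. Choose a nonempty compact $E_0\subset E$ and a continuous $\chi$ with compact support in $E$, with $0\le\chi\le1$ and $\chi=1$ on $E_0$. Apply Lemma~\ref{delay} to
\[
\Psi_\omega(a+\chi\lambda,b)-\Delta(j\omega),
\]
extended by zero outside $E$, and put $\Delta_n=\Delta+g_n$. For large $n$, the pair $(\Delta_n,e)$ is a trial whose set $E'$ contains $E_0$. Its coordinate $b$ tends to the old one uniformly on $E_0$. By (P1) its solution $\xi_n$ agrees with $\xi$ up to $n$, so the trial is live. Thus the $\xi_n$ are bounded in $\Ltwo$, and they converge weakly to $\xi$. Weak lower semicontinuity gives $S'\ge\int_{E_0}|\kappa_\omega(b)\hat\xi|^2$. Exhausting $E$ by sets $E_0$ and varying the trial, we get $S'\ge S$.

\smallskip\noindent
\emph{A change not seen at all.} Take one of these trials with $I'>0$, and choose $E_0$ and $\chi$ as before, now inside $E'$. For $|\lambda|\le1$ put
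\[
H=e^{4\chi\lambda},\qquad a'=\frac aH,\qquad b'=b-\frac{H-1}{a},\qquad
\mu=H\,\frac{\kappa_\omega(b)}{\kappa_\omega(b')} .
\]
Since $\frac65e^4<66$ and $|H-1|/|a|\le\frac54(e^4+1)<69.5$, the point $(a',b')$ lies in the interior of $\B$. Moreover $(1+a'b',a')=(1+ab,a)/H$, so \eqref{model} gives
\[
F(j\omega,\Psi_\omega(a',b'))\,\mu=F_\Delta(j\omega).
\]
Apply Lemma~\ref{delay} to $(\Psi_\omega(a',b')-\Delta(j\omega),\ \mu-1)$, extended by zero outside $E'$, and put $(\Delta_n,h_n)=(\Delta,1)+g_n$. Then $\|F_{\Delta_n}h_n-F_\Delta\|_\infty\to0$. Define
\[
e_n:=e+(F_{\Delta_n}h_n-F_\Delta)\xi .
\]
For large $n$, the pair $(\Delta_n,e_n)$ is a trial agreeing with $(\Delta,e)$ up to $n$. Its solution is $h_n\xi$, because $F_{\Delta_n}h_n\xi-e_n=F_\Delta\xi-e$. The controller sees exactly the same signals as before.

Fix $\omega\in E_0$ and let $\lambda=e^{j\theta}$ with $|\theta|\le\pi/3$. Then $|H|\ge e^2$, and $\arg H=4\sin\theta$ sweeps an interval containing $[-\pi,\pi]$ at speed at most $4$. So on a set of $\theta$ of length at least $\pi/8$, the direction of $H$ is within $\pi/4$ of that of $ab$. (If $b=0$, use any fixed direction.) For these $\theta$ the angle between $(H-1)/a$ and $b$ is at most $\pi/4+\arcsin e^{-2}<\pi/3$. Therefore
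\[
|a'|\le\tfrac65e^{-2}<\tfrac15,\qquad |b'|\le\max\big(69.5,\ \max_{E_0}|b|\big)<70 .
\]
Let $\eta(a',b')\in[0,1]$ be continuous, equal to $1$ where these bounds hold, and compactly supported in $\{|a'|<\frac15,\ |b'|<70\}$. The mean of $\eta|H|^2$ over $|\lambda|=1$ is at least $e^4/16>3$. The new trial satisfies
\[
I_n\ge\int_{E_0}\big(\eta\,|H|^2\big)\big|_{\lambda=e^{-j\omega L_n}}\,|\kappa_\omega(b)\hat\xi|^2-\epsilon_n,\qquad\epsilon_n\to0 .
\]
By the Riemann--Lebesgue lemma, the oscillating factor may be replaced in the limit by its mean. Hence $S\ge3\int_{E_0}|\kappa_\omega(b)\hat\xi|^2$, and so $S\ge3S'$. The claim follows.

\smallskip
By the claim there are live trials $(\Delta^i,e^i)$ and times $T_i\uparrow\infty$ such that $\|\xi^i\|_{T_i}>i$ and the next trial agrees with $(\Delta^i,e^i)$ up to $T_i$. The functions $(s+1)(\Delta^i-\Delta^0)$ are uniformly bounded. So the trials converge to some $\Delta\in\cD$ and $e$ with $\|e\|_2\le1$, agreeing with $(\Delta^i,e^i)$ up to $T_i$. By (P1) the solution for $(\Delta,e)$ is not in $\Ltwo$, a contradiction.
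\end{proof}

Now consider a ladder whose components $\Delta_1,\dots,\Delta_m$ are alternately series impedances and shunt admittances. Its voltages and currents, or forces and velocities, satisfy
\begin{equation}\label{ladder}
v_{i-1}=\Delta_iv_i+v_{i+1}\quad(1\le i\le m),\qquad v_m=\xi,\quad v_{m+1}=0,
\end{equation}
and the controller is attached to the port $(u,y)=(v_0,v_1)$. Running \eqref{ladder} from the port recovers $\xi$ from $(u,y)$. Thus every ladder of stable components is coprime, however active they are. Let $\varphi=(1+\sqrt5)/2$.

\begin{thm}\label{passive}
Consider all ladders \eqref{ladder} whose components have gain at most $1$ and shortage of passivity at most $\epsilon\ge0$.
\begin{enumerate}
\item[(i)] If $\epsilon\le\frac14\varphi^{-2m}$, then the unit resistor $K=1$ stabilizes all of them with a common gain bound.
\item[(ii)] If $m\ge15$ and $\epsilon\ge4\cdot10^5\varphi^{-2m}$, then no controller stabilizes all of them. This remains true if every component has the known feedthrough $\frac12$ and only $\Delta_m$ may fail to be passive.
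\end{enumerate}
In particular, a common stabilizing controller exists for each length $m$ if and only if $\epsilon=0$.
\end{thm}

\begin{proof}
\emph{Sufficiency.} Evaluate \eqref{ladder} at a point with $\re s>0$, taking $\xi=1$. Induction gives $|v_i|\le\varphi^{i-1}(|D|+|N|)$ for $i\ge1$. The case $i=m$ bounds $|F_\Delta|$ from below. The power balance $\re(D\overline N)=\sum_i|v_i|^2\re\Delta_i$ yields
\[
|D+N|^2\ge(1-4\epsilon\varphi^{2m-1})\,|F_\Delta|^2 .
\]
So $D+N$ has a uniformly bounded inverse in $\Hinf$, and $\xi=(D+N)^{-1}(e_1-e_2)$.

\emph{Necessity.} Give the middle components the values $(-1)^ij$, $2\le i\le m-1$. Let $\delta_1$ be the value of $\Delta_m$ and $\delta_2$ that of $\Delta_1$. For $\xi=1$,
\[
v_1=p\delta_1+q,\qquad v_2=p'\delta_1+q',\qquad v_0=\delta_2v_1+v_2,
\]
where $pq'-p'q=\pm1$. Adjacent middle values have product $1$. By induction, $|p|$ and $|q|$ are therefore the Fibonacci numbers of index $m-1$ and $m-2$, and $q/p$ is imaginary. In particular $|p|\ge\varphi^{m-3}$ and $|q/p|\le\frac23$. From \eqref{chart} we compute
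\[
\Psi(a,b)=\Big(-\frac qp\pm\frac{300a}{p^2},\ \ \frac12+\frac b{300}\Big)
\quad\text{for}\quad
G=\begin{bmatrix}300&-300(\frac12+p'/p)\\0&1\end{bmatrix}.
\]
On $\B$ we have $|300a/p^2|<4\cdot10^5\varphi^{-2m}\le\min(\epsilon,\frac13)$. Hence $(v_0,v_1)$ contains a loop over $U_\epsilon\times U_0$, where $U_t:=\{z:|z|<1,\ \re z>-t\}$. This persists when the middle values are moved slightly into $U_0$. By (P2) they are then attained at $s=j$ by passive components with feedthrough $\frac12$. Fix these components and apply Proposition~\ref{core} with $x=(\frac12,\frac12)$.
\end{proof}

\begin{remark}
The destabilizing components may be infinite-dimensional, but Proposition~\ref{core} also has a consequence for finite-dimensional ones. If $K$ gives a well-posed loop for all $\Delta\in\cD$, then its gains with the rational $\Delta\in\cD$ have no common bound. Indeed, every $\Delta\in\cD$ is a bounded almost everywhere limit on the axis of rational $\Delta_n\in\cD$. A solution $\xi$ for $(\Delta,e)$ solves the loop for $\Delta_n$ with input $e+(F_{\Delta_n}-F_\Delta)\xi$, which tends to $e$ in each norm $\|\cdot\|_T$. A common bound would thus extend to all of $\cD$.
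\end{remark}

\section{The small-gain condition under arbitrary control}

The first version concerns the standard feedback interconnection of $W\Delta_1$ and $\Delta_2$, where $W\in\RH$ is a known, nonzero, strictly proper weight:
\begin{equation}\label{two}
y=W\Delta_1\xi,\qquad \xi=u-\Delta_2y .
\end{equation}
Here $F=(1+W\delta_1\delta_2,\ W\delta_1)^T$, and $F_\Delta$ is always coprime because $(1,-\Delta_2)F_\Delta=1$. If $\Delta_2$ is known, then $K=-\Delta_2$ stabilizes \eqref{two} for every $\Delta_1$.

\begin{thm}\label{smallgain}
Consider all loops \eqref{two} with $\|\Delta_i\|_\infty\le\gamma_i$, and let $M=\gamma_1\gamma_2\|W\|_\infty$. If $M<1$, then $K=0$ stabilizes all of them. If $M\ge10^4$, then no controller does.
\end{thm}

\begin{proof}
The first statement is the small-gain theorem. For the second, choose $\omega_0>0$ with $\gamma_1\gamma_2|W(j\omega_0)|>66\cdot140$. For $G=\operatorname{diag}(\theta,1)$ we find $\Psi(a,b)=(\theta a/W(j\omega_0),\ b/\theta)$. If $\theta$ is slightly larger than $140/\gamma_2$, this maps $\B$ into $\{|\delta_1|<\gamma_1,\ |\delta_2|<\gamma_2\}$. Apply Proposition~\ref{core}.
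\end{proof}

For long loops the constant disappears. Let $\|W\|_\infty<1$, replace $\Delta_2$ by a cascade, and bound the gain of every component by $g$. Then a common stabilizing controller exists for each length of the cascade if and only if $g\le1$.

The second version concerns an arbitrary interconnection. Put
\[
\cD_\rho:=\{\Delta\in\Hinf^k:\|\Delta_i\|_\infty\le\rho\},\qquad
V(\omega,\rho):=\operatorname{conv}\{F(j\omega,\delta):|\delta_i|\le\rho\}.
\]
The condition $0\notin V(\omega,\rho)$ means that some complex row $\ell$ satisfies $\re\ell F(j\omega,\delta)>0$ for all these $\delta$. It is a strict passivity condition at the single frequency $\omega$.

\begin{thm}\label{general}
For every $k$ there is $c_k\in(0,1)$ with the following property. Let $F$ be a network with $k$ components and $F(\infty,\delta)\equiv(1,0)^T$. Let $\rho>0$, and let $F_\Delta$ be coprime for all $\Delta\in\cD_\rho$.
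\begin{enumerate}
\item[(i)] If $0\notin V(\omega,\rho)$ for all $\omega\in\R$, then one controller stabilizes all $F_\Delta$, $\Delta\in\cD_\rho$, with a common gain bound.
\item[(ii)] If one controller stabilizes all $F_\Delta$, $\Delta\in\cD_\rho$, then $0\notin V(\omega,c_k\rho)$ for all $\omega\in\R$.
\end{enumerate}
\end{thm}

We need three lemmas. The first computes powers of an unknown component from one noisy record of its input and output. Throughout, $C$ denotes constants independent of the signals, of time and of $\Delta$.

\begin{lemma}\label{sim}
Let $\tau>0$. To each pair of scalar signals $z,w\in\Ltwoe$ one can assign a linear map $\cS$ on $\Ltwoe$ such that, for every multiple $T$ of $\tau$:
\begin{enumerate}
\item[(a)] $P_T\cS$ is determined by $P_Tz$ and $P_Tw$, and $\|\cS f\|_T\le\|f\|_T$ for all $f$;
\item[(b)] if $\|\Delta\|_\infty\le1$ and $\varepsilon=\|w-\Delta z\|_T$, then
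\[
\|\cS^lz-\Delta^lz\|_T\le l\big(\varepsilon+C\sqrt{\varepsilon\|w\|_T}\,\big),\qquad l\ge1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use three classical facts.
\begin{itemize}
\item Carleson's inequality \cite{Ca}, in its form on the line, states that $\big\|\sup_T|\widehat{P_Tw}|\big\|_2\le C\|w\|_2$.
\item Let $\mathcal M$ be the Hardy--Littlewood maximal operator on $L_2(\R)$, and put $Rf=\sum_{i\ge0}(2\|\mathcal M\|)^{-i}\mathcal M^if$ for $f\ge0$ \cite{RdF}. Then $R$ is monotone, $f\le Rf$, $\|Rf\|_2\le2\|f\|_2$ and $\mathcal MRf\le CRf$. By the last bound, for nonzero $f,g$ the weight $Rf/Rg$ satisfies the $A_2$ condition with an absolute constant.
\item The Hilbert transform is bounded on $L_2$ with an $A_2$ weight, with a bound depending only on the $A_2$ constant \cite{HMW}. The same then holds, uniformly in $T$, for $P_T$ acting on Fourier transforms, since it is a combination of two modulated Hilbert transforms.
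\end{itemize}
For $h\in\Hinf$ put
\[
Q_n(h)=\|hw\|_{n\tau}^2-\|hz\|_{n\tau}^2,\qquad r_n=R\big(\max_{i\le n}|\widehat{P_{i\tau}w}|\big).
\]
The $r_n$ increase, and $\|r_n\|_2\le C\|w\|_{n\tau}$. Let $\mathcal K_n$ be the closed convex set of real $\sigma\in L_2(\R)$ with $Q_n(h)\le\int|h|^2r_n\sigma$ for all $h$.

Fix $T=n_0\tau$ and any $\Delta$ with $\|\Delta\|_\infty\le1$, and let $d=P_T(w-\Delta z)$. For $n\le n_0$ we have $\|hw-hd\|_{n\tau}\le\|hz\|_{n\tau}$, because $h$ and $\Delta$ commute. Cauchy--Schwarz with the weight $R|\hat d|/r_n$ gives
\[
Q_n(h)\le2\langle P_{n\tau}(hP_{n\tau}w),hd\rangle\le C\int|h|^2r_nR|\hat d| .
\]
(If $d$ or $r_n$ is zero, this is trivial.) Thus $\sigma^*:=CR|\hat d|$ belongs to $\mathcal K_1,\dots,\mathcal K_{n_0}$, and $\|\sigma^*\|_2\le C\varepsilon$. In particular every $\mathcal K_n$ is nonempty.

Let $\sigma_0=0$, and let $\sigma_n$ be the point of $\mathcal K_n$ nearest to $\sigma_{n-1}$. Since $\max(\sigma_n,\sigma_{n-1})$ lies in $\mathcal K_n$ and is at least as near, $\sigma_n\ge\sigma_{n-1}$. These projections do not increase the distance to $\sigma^*$, so $\|\sigma_{n_0}\|_2\le2\|\sigma^*\|_2$. The weights $\nu_n=r_n\sigma_n$ therefore increase, depend only on the data up to $n\tau$, and satisfy $\int\nu_{n_0}\le C\varepsilon\|w\|_T$.

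Let $X_n$ be the real Hilbert space obtained from $\Hinf$ with the nonnegative form $\int|h|^2\nu_n-Q_n(h)$, and let $[h]_n$ be the class of $h$. Note that $X_0=\{0\}$. Let $\Pi_n$ be restriction to $((n-1)\tau,n\tau]$. By the definition of $Q_n$, the assignment
\[
\big([h]_{n-1},\ \Pi_n(hz),\ h\sqrt{\nu_n-\nu_{n-1}}\,\big)\mapsto\big([h]_n,\ \Pi_n(hw)\big)
\]
is isometric. Extend it by continuity, and by zero on the orthogonal complement, to a contraction $Z_n$. Define $\cS$ by
\[
(x_n,\Pi_n\cS f)=Z_n(x_{n-1},\Pi_nf,0),\qquad x_0=0 .
\]
Summing the contraction inequalities gives (a). Now subtract the recursion for $f=hz$ from the isometric one and sum again. This gives
\[
\|\cS(hz)-hw\|_T^2\le\int|h|^2\nu_{n_0}\le C\|h\|_\infty^2\,\varepsilon\|w\|_T .
\]
For $h=\Delta^i$ it follows that $\|\cS(\Delta^iz)-\Delta^{i+1}z\|_T\le\varepsilon+C\sqrt{\varepsilon\|w\|_T}$. Induction and (a) yield (b).
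\end{proof}

A \emph{law} with period $\tau$ is an equation $\Theta o=\Phi(o)$ of the following kind. The row $\Theta$ has entries in $\RH$ and $\Theta(\infty)=(1,0)$. For every $n\ge0$, the signal $P_{(n+1)\tau}\Phi(o)$ depends only on $P_{n\tau}o$ and has norm at most $C\|o\|_{n\tau}$. We give $\cD_\rho$ the topology of locally uniform convergence, in which it is compact by Montel's theorem.

\begin{lemma}\label{local}
Under the assumptions of Theorem~\ref{general}(i), every $\Delta^0\in\cD_\rho$ has a neighbourhood and a law such that
\begin{equation}\label{apriori}
\|\xi\|_T\le C\big(\|o-F_\Delta\xi\|_T+\|\Theta o-\Phi(o)\|_T\big)
\end{equation}
for all $\Delta$ in the neighbourhood, all signals $\xi,o$ and all $T$.
\end{lemma}

\begin{proof}
The rows $\ell$ with $\re\ell F(j\omega,\delta)>0$ for all $|\delta_i|\le\rho$ form a nonempty open convex set, which contains $(1,0)$ for large $|\omega|$. A partition of unity gives a continuous, conjugate-symmetric choice $\ell(\omega)$ with $\ell(\infty)=(1,0)$. Approximate it by a real Laurent polynomial in $(s-1)/(s+1)$ with the same value at $\infty$, and multiply by a power of $(s-1)/(s+1)$. We obtain a row $\Theta_0$ over $\RH$ with $\Theta_0(\infty)=(1,0)$. By continuity, $|\Theta_0F_\Delta|\ge c>0$ outside a compact subset of $\re s>0$, uniformly in $\Delta$.

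Factor $\Theta_0F_\Delta=p_\Delta O_\Delta$, where $p_\Delta$ is a finite Blaschke product with $p_\Delta(\infty)=1$ and $O_\Delta$ has no zeros. The maximum principle gives $c\le|O_\Delta|\le C$. Put $p=p_{\Delta^0}$. By coprimeness there is a constant real row $\ell_0$ such that $q_\Delta:=\ell_0F_\Delta/O_\Delta$ is nonzero at the zeros of $p$ when $\Delta=\Delta^0$. Let $q\in\RH$ interpolate $q_{\Delta^0}$ at these zeros, with multiplicities.

As $\Delta\to\Delta^0$, Hurwitz's theorem gives $\|p_\Delta-p\|_\infty\to0$, and $q_\Delta\to q_{\Delta^0}$ locally uniformly. Interpolating $q_\Delta-q$ at the zeros of $p$ by a polynomial $\pi_\Delta$ in $1/(s+1)$ of minimal degree, we get
\[
q_\Delta=q+p\Gamma+\pi_\Delta,\qquad\|\pi_\Delta\|_\infty\to0,
\]
with $\Gamma\in\Hinf$ uniformly bounded. After scaling $\ell_0$ and $q$ we may assume $\|\Gamma\|_\infty\le1$. Set $v=\Theta_0o$, $r=\ell_0o$ and $\zeta=O_\Delta\xi$. Then
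\begin{equation}\label{eps}
\varepsilon:=\|(v,r)-(p,\,q+p\Gamma)\zeta\|_T\le C\|o-F_\Delta\xi\|_T+\eta_\Delta\|\zeta\|_T,
\end{equation}
where $\eta_\Delta\to0$ as $\Delta\to\Delta^0$.

Since $p$ and $q/(s+1)$ are coprime, there are $\alpha,\beta\in\RH$ with $\alpha p+\beta q=1$ and $\beta(\infty)=0$. Apply Lemma~\ref{sim} to $z=pv$ and $w=pr-qv$, and define the law by
\[
\Theta o=\alpha v+\beta r,\qquad
\Phi(o)=-e^{-s\tau}\sum_{l=2}^{l_0}\frac{p^{\,l-2}\beta^l}{l!}\,\cS^lz .
\]
Both $w-\Gamma z$ and $z-p^2\zeta$ have norm at most $C\varepsilon$ on $[0,T]$. Because of the delay, Lemma~\ref{sim} is needed only at the last multiple of $\tau$ not exceeding $T$. With $\theta=\beta p\Gamma$ it gives
\[
\|\Theta o-\Phi(o)-Y\zeta\|_T\le C\big(\varepsilon+\sqrt{\varepsilon\|\zeta\|_T}\,\big),
\qquad Y=1+\theta+e^{-s\tau}\sum_{l=2}^{l_0}\frac{\theta^l}{l!}.
\]
Now $|\theta|\le|\beta|$ and $\beta$ is strictly proper. For large $l_0$ and small $\tau$ we thus have $\|Y-e^\theta\|_\infty\le\frac12e^{-\|\beta\|_\infty}$ for all $\Gamma$. So $Y^{-1}$ is uniformly bounded, and absorbing the square root gives
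\[
\|\zeta\|_T\le C\big(\varepsilon+\|\Theta o-\Phi(o)\|_T\big).
\]
For small $\eta_\Delta$, this and \eqref{eps} imply \eqref{apriori}.
\end{proof}

The last lemma shows that a large failure of the convex test always produces a loop.

\begin{lemma}\label{dich}
There is $c_k>0$ with $(1+c_k)^k\le\frac32$ such that the following holds. Let $f:\C^k\to\C^2$ be affine in each variable and have no zero in the open unit polydisc. Then at least one of these statements is true.
\begin{enumerate}
\item[(A)] Some row $\ell$ satisfies $|\ell f(\delta)-1|\le\frac12$ whenever all $|\delta_i|\le c_k$.
\item[(B)] After renumbering the variables and fixing $k-2$ of them in the open unit disc, $f$ contains a loop over the open unit bidisc.
\end{enumerate}
\end{lemma}

\begin{proof}
Otherwise there are maps $f_n$ satisfying neither (B) nor (A) with radius $1/n$. A scalar polynomial $g$ of degree at most $k$ without zeros in the polydisc satisfies $|g/g(0)-1|\le(1+c)^k-1$ at radius $c$, as one sees by factoring it on lines through $0$. So for large $n$ the two entries of $f_n$ are linearly independent. Both (A) and (B) are invariant under invertible linear maps of $\C^2$. We may therefore take the entries to have orthonormal coefficient vectors, and assume $f_n\to f$. The entries of $f$ are independent. Also $f(0)=0$, since otherwise (A) would hold for large $n$.

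Write $f=g\tilde f$, where $g$ is the greatest common divisor of the entries. As $f$ is affine in each variable, $g$ and $\tilde f$ involve disjoint sets of variables. Suppose that $\tilde f(0)=0$. The zero set of $\tilde f$ has codimension two, so $0$ is an isolated zero of $\tilde f$ on some complex plane in its variables. Fix the variables of $g$ in the polydisc so that $g\ne0$. An isolated zero of a holomorphic map $\C^2\to\C^2$ has positive degree and persists under perturbation. This would give $f_n$ a zero in the polydisc. Hence $\tilde f(0)\neq0$, and $g(0)=0$.

Move from $0$ to a point of the polydisc where $g\ne0$, changing one coordinate at a time. At the first step that makes $g$ nonzero we find a coordinate line on which $g$ is a nonzero multiple of the free variable. Call this variable $\delta_1$. Since $\tilde f_1/\tilde f_2$ is not constant, we can fix all variables of $\tilde f$ but one, called $\delta_2$, so that it remains nonconstant. Any remaining variables are set to zero. On this slice, $Gf=\delta_1(280\delta_2,1)^T$ for some invertible $G$. The maps \eqref{chart} of the corresponding slices of $f_n$ converge on $\B$ to $(0,b/280)$. So (B) holds for large $n$, a contradiction.
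\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
\emph{Sufficiency.} By compactness, finitely many laws from Lemma~\ref{local} suffice, say $n_1$ of them. For each $\Delta$ one of these is \emph{correct}, meaning that \eqref{apriori} holds. The controller uses the laws in cyclic order, in phases beginning at $0=t_0<t_1<\cdots$. In phase $i$ it imposes the current law on $o^{(i)}(t):=o(t_i+t)$. The phase ends at the first end $t$ of a period at which $\|o\|_t>\Lambda\|o\|_{t_i}$, where $\Lambda\geq 1$ is chosen below. Since $\Theta(\infty)=(1,0)$, the law can be solved causally for $o_1$, one period at a time. This defines a controller.

In closed loop $o^{(i)}=F_\Delta\xi^{(i)}-e^{(i)}$, where $\xi^{(i)}$ and $e^{(i)}$ are the corresponding shifts of $\xi$ and of $e-F_\Delta P_{t_i}\xi$. Thus
\begin{equation}\label{phase}
\Theta F_\Delta\xi^{(i)}=\Phi(o^{(i)})+\Theta e^{(i)} .
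\end{equation}
As $s\to\infty$, $\Theta F_\Delta\to1$ uniformly in $\Delta$. It therefore has a causal inverse with uniformly bounded gain over one period. Solving \eqref{phase} period by period shows that the loop is well-posed.

Fix $T$, and put $\varepsilon=\|e\|_T$ and $\mu(t)=\|o\|_t$ for $t\le T$. From \eqref{apriori} and the bound on $\Phi$ we get $\|\xi\|_t\le C(\mu(t)+\varepsilon)$. So $e^{(i)}$ has norm at most $C(\mu(t_i)+\varepsilon)$ on $[0,T-t_i]$. If the law of phase $i$ is correct, then \eqref{apriori} for the shifted signals gives
\[
\mu(t)\le C_1(\mu(t_i)+\varepsilon)
\]
throughout the phase, with $C_1\ge1$ independent of $\Lambda$. For any law, and any period beginning at $t'$, both the right side of \eqref{phase} up to the end of the period and the past of $\xi$ have norm at most $C(\mu(t')+\varepsilon)$. Inverting over that period and using $\mu(t')\le\Lambda\mu(t_i)$, we obtain
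\[
\mu(t)\le C_2(\Lambda\mu(t_i)+\varepsilon)
\]
throughout every phase. Take $\Lambda=2C_1$. If a correct phase ends at $t_{i+1}\le T$, then $\mu(t_i)<\mu(t_{i+1})/\Lambda$, and hence $\mu(t_{i+1})\le2C_1\varepsilon$. At time $T$, at most $n_1$ phases have begun since the last such end, or since time $0$. Consequently $\mu(T)\le C\varepsilon$, and $(u,y)^T=o+e$ obeys a bound of the same form.

\emph{Necessity.} Rescale so that $\rho=1$, and let $\omega>0$. By (P2) and coprimeness, $F(j\omega,\cdot)$ has no zero in the open polydisc. If (B) held, we could realize the $k-2$ fixed values by (P2) and contradict Proposition~\ref{core}. So (A) holds with some row $\ell_\omega$, which implies $0\notin V(\omega,c_k)$. Negative $\omega$ follow by symmetry.

It remains to treat $\omega=0$. If the entries of $F(0,\cdot)$ are independent, then $\ell_\omega$ stays bounded as $\omega\to0$, and a limit gives (A). Otherwise $F(0,\cdot)$ is a constant vector times a real polynomial $g$. Constant components show that $g$ has no zero on $[-1,1]^k$. Each coefficient of $g$ is an average of $\pm g$ over the vertices of this cube, so it has modulus at most $|g(0)|$. Since $(1+c_k)^k\le\frac32$, (A) holds again.
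\end{proof}

Let $\rho_0$ be the supremum of the radii at which all $F_\Delta$ are coprime, and $\rho_c$ the supremum of those that pass the convex test at all frequencies. Let $\rho_*$ be the supremum of the radii below $\rho_0$ that admit a common stabilizing controller. For networks with $F(\infty,\delta)\equiv(1,0)^T$, Theorem~\ref{general} says that
\[
\min(\rho_0,\rho_c)\le\rho_*\le\min(\rho_0,\rho_c/c_k),
\]
whether or not a common gain bound is required.

\begin{example}
For the loop \eqref{two} we have $\rho_0=\infty$, whereas $\rho_*\le100\,\|W\|_\infty^{-1/2}$ by Theorem~\ref{smallgain}. Now connect the same two components in series, and place them in parallel with an unstable system:
\[
\frac ND=\frac1{s-1}+W\Delta_1\Delta_2,\qquad D=\frac{s-1}{s+1}.
\]
Here $N(1)=\frac12$ and $D$ has no zero on the axis, so $\rho_0=\rho_c=\rho_*=\infty$. Every LTI controller has a finite margin in this case, by the classical converse small-gain theorem. Adaptation thus removes the limit in the second network, but not in the first.
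\end{example}

\section{Conclusions}

For ladders and loops of unknown stable LTI components of unrestricted order, controlled through one input and one output, the passivity and small-gain conditions remain necessary, up to the stated constants, under arbitrary deterministic causal control. The conditions are exact when every length has to be handled. This supports the design principle of \cite{KS} in a setting where each single network could be stabilized if it were known. For general strictly proper networks of this kind, the attainable margin is governed by hidden modes and by a convex test on the imaginary axis.

The constants in Theorems~\ref{passive} and~\ref{smallgain} have not been optimized, and $c_k$ comes from a compactness argument and is not explicit. We have not determined the exact threshold in Theorem~\ref{smallgain}, nor treated general networks with several actuators and sensors.

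\end{document}
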